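# The $L^p$ Distance of Shape Tensors as the Rate of Descent under Finite Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetzel and Starke identified the $L^p$ distance $\eta_p$ between the shape tensor and an affine space of symmetric tensors with a dual norm of the shape derivative. Their theorem concerns the linearized functional. We prove the corresponding statement for the shape functional $J$ itself. The setting is a bounded Lipschitz domain in $\mathbb R^d$, a Poisson–Dirichlet constraint with right-hand side in $L^2+L^\infty$, and an integrand with Lipschitz derivative. For $1\le p\le d/(d-1)$, the infimum of $J$ over deformations orthogonal to the rigid body modes, with elastic strain at most $t$ in $L^{p^*}$ (where $1/p+1/p^*=1$), equals $J(\Omega)-t\eta_p+o(t)$. No bound on the Lipschitz constants of the deformations is imposed. The Lagrange multiplier need not be Lipschitz, but it attains this value up to $o(t)$ if the deformed shape is taken to be the interior of the image. For right-hand sides that are locally in $H^1$, the remainder is $O(t^{\min\{2,p^*/d\}})$. The range of $p$ is sharp: for larger finite $p$ the infimum can be $-\infty$ for every $t>0$, even on a ball.

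## 1. Introduction

Gradient methods in shape optimization replace a domain $\Omega$ by $(\mathrm{id}+t\theta)(\Omega)$, where $\theta$ is a steepest descent direction for the shape derivative in some norm; see the survey [2]. The underlying calculus is set in $W^{1,\infty}$. Deckelnick, Herbert and Hinze [4, 5] therefore compute $\theta$ in that space, and they prove in [5] that a sufficiently short step decreases the functional. Directions computed in a Sobolev space with finite exponent are easier to obtain, but in general they are not Lipschitz.

Starke [16] obtained such directions from a constrained $L^p$ approximation of the shape tensor of Laurain and Sturm [13]. Hetzel and Starke [8] added a symmetry constraint. Their main result, [8, Theorem 3.6], says that the approximation distance $\eta_p$ is the norm of $J'(\Omega)$ dual to the strain norm $\|\varepsilon(\cdot)\|_{L^{p^*}}$, and that the Lagrange multiplier is the steepest descent direction. It is proved for $1<p\le2$, under a compatibility condition and assuming a Helmholtz decomposition.

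This is a theorem about the linear functional $J'(\Omega)$. It does not tell us whether a step along the multiplier decreases $J$. Nor does it exclude that another deformation with the same strain decreases $J$ much more. Classical shape calculus answers neither question, because a field with small strain in $L^{p^*}$ may have an arbitrarily large gradient.

We answer both questions for bounded Lipschitz domains, $f\in L^2+L^\infty$, and integrands $j$ with Lipschitz derivative. For $1\le p\le d/(d-1)$ we prove
$$
\inf_{\|\varepsilon(\chi)\|_{L^{p^*}(\Omega)}\le t}J\big((\mathrm{id}+\chi)(\Omega)\big)=J(\Omega)-t\,\eta_p+o(t),
$$
where $\chi$ is orthogonal to the rigid body modes. The infimum may be taken over bi-Lipschitz maps $\mathrm{id}+\chi$, or over a larger Sobolev class that contains the multiplier. In the latter case the image is replaced by its interior, and the multiplier is optimal up to the remainder. For larger $p$ the formula is false in general. In the plane the result thus covers the whole range of [8], including the Hilbert case, as well as $p=1$. In three dimensions the threshold is $p=3/2$. Neither the Helmholtz decomposition nor the compatibility condition is needed.

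The main step is to show that $J$ is Fréchet differentiable at $\Omega$ with respect to the $W^{1,d}$ norm of the deformation. The closest results known to us are the following. Barbatis, Burenkov and Lamberti [3] estimate the change of resolvents by a $W^{1,s}$ norm of the deformation, with constants depending on bounds for its gradient and Jacobian. Savaré and Schimperna [15] estimate the change of solutions by Hausdorff distances. Both are stability estimates rather than expansions. Lamboley, Novruzi and Pierre [12] bound first and second shape derivatives in Sobolev norms. Kozlov and Thim [11] study Hadamard's eigenvalue formula with a remainder that is small compared to the Hausdorff distance, and show that it fails in the Lipschitz class.

Our proof borrows the Lipschitz truncation of Acerbi and Fusco [1], and the use of topological arguments on well-chosen spheres, which is familiar from nonlinear elasticity [17]. The $W^{1,d}$ norm does not control the displacement pointwise, so the deformed shape may develop long thin protrusions. We therefore treat the part of the domain that is lost and the part that is gained by different arguments.

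Section 2 fixes the setting and recalls the linear duality. Section 3 states and proves the main theorem. Section 4 shows that the range of $p$ is sharp and that, in the plane, so is the order of the Taylor remainder. Section 5 treats a prescribed volume.

## 2. Shape tensors, elastic strain norms and finite deformations

We assume throughout:

**(A)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain whose boundary is locally a Lipschitz graph, $f\in L^2(\mathbb R^d)+L^\infty(\mathbb R^d)$, and $j\in C^1(\mathbb R)$ has a Lipschitz derivative.

Fix an open ball $D\supset\overline\Omega$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $\|\cdot\|$ for that of $L^2(\mathbb R^d)$, and $(\cdot,\cdot)$ for the integral of a product. Matrices carry the Frobenius norm. Functions in $H_0^1(U)$ are extended by zero. We often use Poincaré's inequality in the form
$$
\|\varphi\|\le C\,|\{\varphi\ne0\}|^{1/d}\,\|\nabla\varphi\|,\qquad\varphi\in H^1(\mathbb R^d).\tag{1}
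$$

For an open set $U$ of finite measure, let $u_U\in H_0^1(U)$ solve $-\Delta u_U=f$, and put
$$
J(U)=\int_Uj(u_U)\,dx .
$$
Let $u=u_\Omega$, and let $y\in H_0^1(\Omega)$ solve $-\Delta y=-j'(u)$. With $\varepsilon(\chi)=(\nabla\chi+\nabla\chi^T)/2$, the shape tensor and the shape derivative are
$$
K=K(u,y)=(\nabla u\cdot\nabla y)I-\nabla y\otimes\nabla u-\nabla u\otimes\nabla y,
$$
$$
J'(\Omega)[\chi]=(K,\varepsilon(\chi))+(f\nabla y,\chi)+(j(u),\operatorname{div}\chi).\tag{2}
$$

By Jerison and Kenig [9, Theorem B], the solution $z\in H_0^1(\Omega)$ of $-\Delta z=a\in L^2(\Omega)$ satisfies $\|z\|_{H^{3/2}(\Omega)}\le C\|a\|_2$. Hence
$$
\|\nabla z\|_{q_0}\le C\|a\|_2,\qquad q_0:=\frac{2d}{d-1}.\tag{3}
$$
It follows that $K$ and $j(u)$ belong to $L^{d/(d-1)}(\Omega)$, and that $J'(\Omega)$ is bounded on $W^{1,d}(\Omega;\mathbb R^d)$.

For $1<s<\infty$, the deformations orthogonal to the rigid body modes form the space
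$$
\Theta^s=\Big\{\chi\in W^{1,s}(\Omega;\mathbb R^d):\int_\Omega\chi=0,\ \int_\Omega(\nabla\chi-\nabla\chi^T)=0\Big\}.
$$
Korn's inequality $\|\chi\|_{W^{1,s}(\Omega)}\le C_s\|\varepsilon(\chi)\|_s$ holds on $\Theta^s$; see, e.g., [10]. Let $\Theta^\infty$ consist of the fields that lie in all these spaces and have bounded strain. Following [8], we define
$$
\Sigma^p=\{T\in L^p(\Omega;\mathbb R^{d\times d}_{\rm sym}):(T,\varepsilon(\chi))+(f\nabla y,\chi)+(j(u),\operatorname{div}\chi)=0\ \text{ for all }\chi\in\Theta^{p^*}\},
$$
$$
\eta_p=\inf_{T\in\Sigma^p}\|T-K\|_p .
$$

The next lemma is the identity of Hetzel and Starke, with the constraint in weak form. We include a proof by standard duality, which also covers $p=1$.

**Lemma 2.1.** *Let $1\le p\le d/(d-1)$. Then*
$$
\eta_p=\max\{J'(\Omega)[\chi]:\chi\in\Theta^{p^*},\ \|\varepsilon(\chi)\|_{p^*}\le1\}.\tag{4}
$$

*Proof.* By Korn's inequality and the Hahn–Banach theorem, there is a symmetric $\sigma\in L^{d/(d-1)}\subset L^p$ with $J'(\Omega)[\chi]=(\sigma,\varepsilon(\chi))$ on $\Theta^d$.

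The space $X=\varepsilon(\Theta^{p^*})$ is weak-$*$ closed in $L^{p^*}$. For $p>1$ this follows from Korn's inequality. For $p=1$, $X$ is the intersection of $L^\infty$ with the weakly closed spaces $\varepsilon(\Theta^s)$, $s<\infty$.

Let $Z$ be the space of symmetric $L^p$ tensors that annihilate $X$. Then $X=Z^\perp$. By (2), $T\in\Sigma^p$ if and only if $K-T\in\sigma+Z$. Thus $\eta_p=\operatorname{dist}(\sigma,Z)$, and this distance is the maximum of $(\sigma,\cdot)$ over the unit ball of $Z^\perp$. ∎

We fix $\theta\in\Theta^{p^*}$ with $\|\varepsilon(\theta)\|_{p^*}\le1$ and $J'(\Omega)[\theta]=-\eta_p$, taking $\theta=0$ if $\eta_p=0$. For $p>1$ there is a unique best approximation $S\in\Sigma^p$ to $K$. If also $\eta_p>0$, equality in Hölder's inequality gives
$$
\varepsilon(\theta)=\eta_p^{1-p}|S-K|^{p-2}(S-K),\qquad S-K=\eta_p|\varepsilon(\theta)|^{p^*-2}\varepsilon(\theta).\tag{5}
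$$
So $\theta$ is the Lagrange multiplier of [8], normalized to unit strain.

We now define the shapes generated by such fields. Let $\mathcal A$ be the set of $\chi\in W^{1,d}(\Omega;\mathbb R^d)$ that belong to $W^{1,s}_{\rm loc}(\Omega;\mathbb R^d)$ for some $s>d$. This last condition is only qualitative, and no constant below depends on it. Using the continuous representative of $\chi\in\mathcal A$, we set
$$
\Omega_\chi=\text{interior of }(\mathrm{id}+\chi)(\Omega).
$$
If $\mathrm{id}+\chi$ is injective, this is the image itself. By the area formula of Marcus and Mizel [14],
$$
|(\mathrm{id}+\chi)(M)|\le\int_M|\det(I+\nabla\chi)|\,dx\qquad\text{for open }M\subset\Omega.\tag{6}
$$
In particular $|\Omega_\chi|<\infty$, so $J(\Omega_\chi)$ is defined. The deformations with strain at most $t$ are
$$
\mathcal A_t=\{\chi\in\mathcal A\cap\Theta^{p^*}:\|\varepsilon(\chi)\|_{p^*}\le t\}.
$$
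For $p^*>d$, this is the whole ball of radius $t$ in $\Theta^{p^*}$.

## 3. The best approximation distance and the decrease of the shape functional

**Theorem 3.1.** *Assume (A) and let $1\le p\le d/(d-1)$. There are $t_0>0$ and a function $R(t)=o(t)$ such that the following holds for $0<t\le t_0$.*

*(a) Every $\chi\in\mathcal A_t$ satisfies $J(\Omega_\chi)\ge J(\Omega)-t\eta_p-R(t)$.*

*(b) We have $t\theta\in\mathcal A_t$ and $J(\Omega_{t\theta})\le J(\Omega)-t\eta_p+R(t)$.*

*(c) If $p>1$ and $\eta_p>0$, every $\chi\in\mathcal A_t$ satisfies*
$$
\|\varepsilon(\chi/t-\theta)\|_{p^*}^{p^*}\le\frac{p^*2^{p^*-1}}{t\eta_p}\big(J(\Omega_\chi)-J(\Omega_{t\theta})+2R(t)\big).
$$

*In particular,*
$$
\lim_{t\downarrow0}\frac1t\Big(J(\Omega)-\inf_{\chi\in\mathcal A_t}J(\Omega_\chi)\Big)=\inf_{T\in\Sigma^p}\|T-K\|_p .\tag{7}
$$
*Formula (7) remains true if only those $\chi$ are admitted for which $\mathrm{id}+\chi$ is bi-Lipschitz.*

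*If $f\in H^1(D)$ and $\nabla u,\nabla y\in L^q(\Omega)$ with $q_0\le q\le\infty$, one may take $R(t)=Ct^{\min\{2,\,p^*(1-2/q)\}}$. By (3), $f\in H^1(D)$ alone gives $R(t)=Ct^{\min\{2,\,p^*/d\}}$.*

The theorem rests on the following expansion.

**Theorem 3.2.** *Assume (A) and let $d\le r<\infty$. There are $t_0>0$ and a function $R(t)=o(t)$ such that*
$$
|J(\Omega_\chi)-J(\Omega)-J'(\Omega)[\chi]|\le R(t)\tag{8}
$$
*for all $\chi\in\mathcal A$ with $\|\chi\|_{W^{1,r}(\Omega)}\le t\le t_0$. If $f\in H^1(D)$ and $\nabla u,\nabla y\in L^q(\Omega)$ with $q_0\le q\le\infty$, one may take $R(t)=Ct^\kappa$, where*
$$
\kappa=\min\{2,\ r(1-2/q)\}.
$$

We prepare its proof with three lemmas. In these, $\chi\in\mathcal A$ and $\|\chi\|_{W^{1,r}(\Omega)}\le t\le t_0$. The number $t_0\le1$ and the constants $C$ depend only on $d$, $r$, $\Omega$ and $D$. We put $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$.

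The first lemma describes $\Omega_\chi$ after a bi-Lipschitz change of variables.

**Lemma 3.3.** *There are an open set $N\subset\mathbb R^d$ and a map $w:\mathbb R^d\to\mathbb R^d$ with Lipschitz constant at most $1/2$ that have the following properties. Put*
$$
g=\chi-w,\qquad\Psi=\mathrm{id}+w,\qquad V=\Psi^{-1}(\Omega_\chi),\qquad\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus N).
$$

*(i) $|N|\le Ct^r$. For $1\le s\le d$, we have $\|\nabla g\|_s\le Ct^{r/s}$ and $\|g\|_{2s}\le Ct^{1+r/(2s)}$.*

*(ii) $\|w\|_{W^{1,r}(\Omega)}\le Ct$, $\|w\|_\infty\le Ct^{2/3}$, and $(\mathrm{id}+\tau w)(\Omega)\subset D$ for $0\le\tau\le1$.*

*(iii) $\{\delta>\rho\}\subset V$.*

*(iv) $|V\setminus\Omega|+|\Omega\setminus V|\le Ct^r$.*

*Proof.* Extend $\chi$ to a compactly supported $v\in W^{1,r}(\mathbb R^d;\mathbb R^d)$ of norm at most $Ct$. Let $\lambda>0$, and let $N$ be the set of points $x$ such that the mean of $|\nabla v|^r$ over some ball $B_s(x)$ exceeds $\lambda^r$. This set is open and bounded. The weak type estimate for the maximal function gives $|N|\le C\lambda^{-r}t^r$.

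Until $\lambda$ is fixed, $c$ denotes constants depending only on $d$ and $r$. Let $x\notin N$. By Poincaré's inequality, the means of $v$ over $B_s(x)$ and $B_{s'}(x)$ differ by at most $c\lambda s$ if $s\le s'\le2s$. They therefore converge to a limit $v^*(x)$ as $s\to0$, and
$$
\frac1{|B_s|}\int_{B_s(x)}|v-v^*(x)|^r\le(c\lambda s)^r\qquad\text{for all }s>0.\tag{9}
$$
For $x,x'\notin N$ and $s=|x-x'|$, apply (9) on $B_s(x)\subset B_{2s}(x')$. This shows that $v^*$ is $c\lambda$-Lipschitz outside $N$. Let $w$ be a $c\lambda$-Lipschitz extension of $v^*$ to $\mathbb R^d$, and extend $g$ by $g=v-w$. Then $g=0$ almost everywhere outside $N$. Since $\chi$ is continuous, $g=0$ at every point of $\Omega\setminus N$.

Let $x_0\in N$ satisfy $\rho_0:=\rho(x_0)<\delta(x_0)$, and choose $x\notin N$ with $|x-x_0|=\rho_0$. Since $B_{\rho_0}(x_0)\subset B_{2\rho_0}(x)$, the mean of $|g/\rho_0|^r+|\nabla g|^r$ over $B_{\rho_0}(x_0)$ is at most $(c\lambda)^r$. This ball lies in $\Omega$, so $g$ is continuous on it. As $r>d-1$, Fubini's theorem and Morrey's embedding on spheres yield a radius $s\in(\rho_0/2,\rho_0)$ with
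$$
|g|\le c\lambda\rho_0\quad\text{on }\partial B_s(x_0).\tag{10}
$$
We now fix $\lambda=\lambda(d,r)$ so small that $w$ is $\frac12$-Lipschitz and the bound in (10) is at most $\rho_0/4$.

(i) The gradient $\nabla g$ vanishes almost everywhere outside $N$, and $|\nabla g|\le|\nabla v|+C$ in $N$. Hence $\|\nabla g\|_{L^r(\mathbb R^d)}\le Ct$. Hölder's inequality gives $\|\nabla g\|_{L^s(\mathbb R^d)}\le Ct^{r/s}$ for $1\le s\le d$. By the inequalities of Sobolev and Hölder,
$$
\|g\|_{L^{2d}(\mathbb R^d)}\le C\|\nabla g\|_{L^{2d/3}(\mathbb R^d)}\le C|N|^{1/(2d)}\|\nabla g\|_{L^d(\mathbb R^d)}\le Ct|N|^{1/(2d)}.
$$
Another application of Hölder's inequality gives $\|g\|_{2s}\le Ct|N|^{1/(2s)}$.

(ii) We have $\|\nabla w\|_r+\|w\|_2\le Ct$, which implies the first bound. Since $\nabla w$ is bounded,
$$
\|w\|_\infty\le C(\|w\|_2+\|\nabla w\|_{3d/2})\le C(t+\|\nabla w\|_d^{2/3})\le Ct^{2/3}.
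$$
The inclusion follows if $t_0$ is small.

(iii) Let $\delta(x_0)>\rho(x_0)$, so that $x_0\in\Omega$. If $x_0\notin N$, then $\Psi(x_0)=x_0+\chi(x_0)$. If $x_0\in N$, then for $x$ on the sphere in (10),
$$
\big(x+\chi(x)-\Psi(x_0)\big)\cdot(x-x_0)=\big(\Psi(x)-\Psi(x_0)+g(x)\big)\cdot(x-x_0)\ge\frac{s^2}2-\frac{s\rho_0}4>0 .
$$
By Brouwer's theorem, $x+\chi(x)=\Psi(x_0)$ for some $x\in B_s(x_0)\subset\Omega$. Thus $\Psi(\{\delta>\rho\})$ is contained in $(\mathrm{id}+\chi)(\Omega)$. It is open, because $\Psi$ is a bi-Lipschitz map of $\mathbb R^d$ onto itself. Hence it is contained in $\Omega_\chi$.

(iv) By (iii), $\Omega\setminus V\subset N$. Since $\mathrm{id}+\chi=\Psi$ on $\Omega\setminus N$, we have $\Omega_\chi\setminus\Psi(\Omega)\subset(\mathrm{id}+\chi)(\Omega\cap N)$. By (6) and $r\ge d$,
$$
|V\setminus\Omega|\le C\int_{\Omega\cap N}(1+|\nabla\chi|^r)\,dx\le Ct^r.\qquad∎
$$

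We know only the measure of $V\setminus\Omega$, and nothing about its location or regularity. The next lemma, which is the usual extension by reflection, makes this sufficient.

**Lemma 3.4.** *There is a bounded linear operator $P$ on $H^1(\mathbb R^d)$ such that*
$$
\varphi-P\varphi\in H_0^1(\Omega)\qquad\text{and}\qquad|\{P\varphi\ne0\}|\le C\,|\{\varphi\ne0\}\setminus\Omega|.
$$

*Proof.* Cover $\partial\Omega$ by finitely many sets that have, in suitable coordinates, the form $\{|x'|<a_i,\ |x_d-\gamma_i(x')|<b_i\}$. Here $\gamma_i$ is Lipschitz, and $\Omega$ corresponds to $x_d>\gamma_i(x')$. The reflections $\Gamma_i(x',x_d)=(x',2\gamma_i(x')-x_d)$ are bi-Lipschitz, preserve measure, and exchange the two sides of the boundary.

Choose smooth functions $\xi_i$, compactly supported in these sets, with $\sum_i\xi_i=1$ on $\partial\Omega$. Put $P\varphi=\varphi$ outside $\Omega$ and $P\varphi=\sum_i\xi_i\,(\varphi\circ\Gamma_i)$ in $\Omega$. The traces from both sides equal the trace of $\varphi$, and the assertions follow. ∎

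We first prove the expansion for energies. For $a\in L^2(\mathbb R^d)$, let $z\in H_0^1(\Omega)$ solve $-\Delta z=a$, and put
$$
E(U,a)=\max_{\varphi\in H_0^1(U)}\big(2(a,\varphi)-\|\nabla\varphi\|^2\big),\qquad E'(a)[\chi]=-(K(z,z),\nabla\chi)-2(a\nabla z,\chi).
$$

**Lemma 3.5.** *We have*
$$
|E(\Omega_\chi,a)-E(\Omega,a)-E'(a)[\chi]|\le Ct^2\|a\|^2+R_a(t),
$$
*where $R_a$ is independent of $\chi$ and of the values of $a$ outside $D$. It satisfies $R_a(t)\le Ct\|a\|^2$ and $R_a(t)=o(t)$. If $a\in H^1(D)$ and $\nabla z\in L^q(\Omega)$ with $q_0\le q\le\infty$, then $R_a(t)=O(t^\kappa)$.*

*Proof. Step 1: terms containing $\nabla z$.* Let $G=|\nabla z|+|z|/\delta$ in $\Omega$. By Hardy's inequality on Lipschitz domains, $G\in L^q(\Omega)$ whenever $\nabla z\in L^q(\Omega)$. With (3) it also gives $\|G\|_{q_0}\le C\|a\|_2$. Define
$$
Q(t)=\sup\Big\{\int_\Omega G^2W\,dx:\ W\ge0,\ \|W\|_s\le t^{\min\{2,r/s\}}\text{ for all }s\in[1,d]\Big\}.
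$$
The choice $1/s=1-2/q$ gives $Q(t)\le\|G\|_q^2\,t^\kappa$. For $q=q_0$ this implies $Q(t)\le Ct\|a\|^2$. Using $s=1$ and $s=d$, we obtain for every $L>0$
$$
Q(t)\le Lt^2+t\,\|G^2\mathbf 1_{\{G^2>L\}}\|_{d/(d-1)} .
$$
Hence $Q(t)=o(t)$.

Since $|\nabla w|\le C$ and $\|\nabla w\|_r\le Ct$, we have $\|\nabla w\|_{2s}^2\le Ct^{\min\{2,r/s\}}$. Together with Lemma 3.3(i), this shows that
$$
\int_\Omega G^2\big(|\nabla w|^2+|\nabla g|+t^{-2}|g|^2+\mathbf 1_M\big)\,dx\le CQ(t)\qquad\text{whenever }|M|\le Ct^r.\tag{11}
$$

*Step 2: transport of the right-hand side.* Put $\Psi_\tau=\mathrm{id}+\tau w$ and $\tilde a=(a\circ\Psi)\det\nabla\Psi$. On $\Omega$ define
$$
b_a=\int_0^1(a\circ\Psi_\tau)\,(\det\nabla\Psi_\tau)\,(\nabla\Psi_\tau)^{-1}w\,d\tau .
$$
Let $1/q_0'=1/2+1/(2d)$. We claim that
$$
\begin{aligned}
\|b_a\|_2&\le Ct^{2/3}\|a\|_{L^2(D)},&\qquad\|b_a-aw\|_{q_0'}&\le Ct\|a\|_{L^2(D)},\\
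\|b_a\|_2&\le Ct\|a\|_{H^1(D)},&\|b_a-aw\|_{q_0'}&\le Ct^2\|a\|_{H^1(D)}.
\end{aligned}\tag{12}
$$
The maps $\Psi_\tau$ are uniformly bi-Lipschitz and send $\Omega$ into $D$. By Lemma 3.3(ii), $\|w\|_\infty\le Ct^{2/3}$ and $\|w\|_{4d}+\|\nabla w\|_d\le Ct$. The first line of (12) follows by Hölder's inequality.

For the second line we may assume, by density, that $a$ is smooth. We use the embedding $H^1(D)\subset L^k(D)$ with $1/k=1/2-3/(4d)$. It gives the bound on $\|b_a\|_2$ at once. Moreover,
$$
|b_a-aw|\le|w|^2\int_0^1|\nabla a|\circ\Psi_\tau\,d\tau+C|w||\nabla w|\int_0^1|a|\circ\Psi_\tau\,d\tau .
$$
The last bound follows because $\frac2{4d}+\frac12=\frac1{4d}+\frac1d+\frac1k=\frac1{q_0'}$.

For $\varphi\in C_c^\infty(\Omega)$, integrate $\frac{d}{d\tau}(a,\varphi\circ\Psi_\tau^{-1})$ over $[0,1]$ and change variables. By density, the resulting identity extends to
$$
(\tilde a-a,\varphi)=-(b_a,\nabla\varphi)\qquad\text{for all }\varphi\in H_0^1(\Omega).\tag{13}
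$$

Let $Y(t)$ be the supremum of $\|b_a\|_2^2+|(b_a-aw,\nabla z)|$ over all $\frac12$-Lipschitz maps $w$ that satisfy Lemma 3.3(ii). By (3) and (12), $Y(t)\le Ct\|a\|^2$, and $Y(t)=O(t^2)$ if $a\in H^1(D)$. The expression $b_a-aw$ is linear in $a$. Keeping $z$ fixed, we therefore get, for every $a_1\in H^1(D)$,
$$
\limsup_{t\downarrow0}Y(t)/t\le C\|a-a_1\|_{L^2(D)}\|\nabla z\|_{q_0}.
$$
Thus $Y(t)=o(t)$. It now suffices to bound the error in the lemma by $C\mu^2$, where
$$
\mu^2=t^2\|a\|^2+Q(t)+Y(t).
$$

*Step 3: change of variables.* Let $A=(\det\nabla\Psi)\nabla\Psi^{-1}\nabla\Psi^{-T}$. This matrix is uniformly bounded and uniformly positive definite, and
$$
A=I+(\operatorname{div}w)I-2\varepsilon(w)+O(|\nabla w|^2).\tag{14}
$$
For $\varphi\in H^1(\mathbb R^d)$ put $F(\varphi)=2(\tilde a,\varphi)-(A\nabla\varphi,\nabla\varphi)$. Then $E(\Omega_\chi,a)$ is the maximum of $F$ over $H_0^1(V)$. Furthermore,
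$$
F(z+\psi)=F(z)+2\ell(\psi)-(A\nabla\psi,\nabla\psi),\qquad\ell(\psi)=(\tilde a,\psi)-(A\nabla z,\nabla\psi).\tag{15}
$$
The estimate
$$
|\ell(\psi)|\le C\mu\|\nabla\psi\|\tag{16}
$$
holds in each of the following two cases.

- If $\psi\in H_0^1(\Omega)$, then $\ell(\psi)=-(b_a+(A-I)\nabla z,\nabla\psi)$ by (13). So (16) follows from (11) and (14).
- If $M=\{\psi\ne0\}$ has measure at most $Ct^r$, then $\|\psi\|\le Ct\|\nabla\psi\|$ by (1), and $\nabla\psi=0$ almost everywhere outside $M$. So (16) follows from (11) and $\|\tilde a\|\le C\|a\|$.

*Step 4: upper bound.* Let $\varphi\in H_0^1(V)$ and $\psi=\varphi-z$. Since $|V\cup\Omega|\le C$, inequality (1) gives $\|\psi\|_{H^1(\mathbb R^d)}\le C\|\nabla\psi\|$. By Lemmas 3.3(iv) and 3.4, $\psi-P\psi$ falls under the first case above and $P\psi$ under the second. Hence (16) holds for $\psi$. By (15) and Young's inequality, $F(\varphi)\le F(z)+C\mu^2$.

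*Step 5: lower bound.* In $\Omega$ put $\zeta=\max\{0,1-2\rho/\delta\}$. This function is locally Lipschitz. It satisfies $0\le\zeta\le1$ and $|\nabla\zeta|\le3/\delta$, and it equals $1$ on $\Omega\setminus N$.

For $\varphi\in C_c^\infty(\Omega)$, the product $\zeta\varphi$ has compact support in $\{\delta>\rho\}\subset V\cap\Omega$. By Hardy's inequality and density, $\zeta z\in H_0^1(V)\cap H_0^1(\Omega)$. The function $\psi=(\zeta-1)z$ satisfies $|\nabla\psi|\le3G\mathbf 1_N$, so $\|\nabla\psi\|\le C\mu$ by (11). Now (15) and (16) give $F(\zeta z)\ge F(z)-C\mu^2$. Together with Step 4,
$$
|E(\Omega_\chi,a)-F(z)|\le C\mu^2 .
$$

*Step 6: evaluation of $F(z)$.* By (13), (14) and (11),
$$
F(z)=E(\Omega,a)-2(b_a,\nabla z)-((A-I)\nabla z,\nabla z)=E(\Omega,a)+E'(a)[w]+O(\mu^2).
$$
Finally, again by (11),
$$
|E'(a)[\chi]-E'(a)[w]|\le C\int_\Omega G^2|\nabla g|+t^2\|a\|^2+t^{-2}\int_\Omega G^2|g|^2\le C\mu^2 .
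$$
This proves the lemma with $R_a=C(Q+Y)$. ∎

*Proof of Theorem 3.2.* Constants may now also depend on $f$ and $j$. Let $U=\Omega_\chi$ and $h=j'(u)$. We set $f$ and $h$ equal to zero outside $U\cup D$, which changes neither $u$ nor $u_U$. Since $|U|\le C$ by (6), we then have $\|f\|+\|h\|\le C$, uniformly in $\chi$.

The solution operators of the Dirichlet problems on $U$ and on $\Omega$ are bounded and self-adjoint on $L^2(\mathbb R^d)$. Their quadratic forms are $E(U,\cdot)$ and $E(\Omega,\cdot)$. By (3), $|E'(a)[\chi]|\le Ct\|a\|^2$. Lemma 3.5 therefore gives $|E(U,a)-E(\Omega,a)|\le Ct\|a\|^2$ for all $a$. So the two operators differ by at most $Ct$ in norm, and $\|u_U-u\|\le Ct$. As $j'$ is Lipschitz,
$$
\begin{aligned}
J(U)-J(\Omega)&=j(0)(|U|-|\Omega|)+\int_{U\cup\Omega}\big(j(u_U)-j(u)\big)\,dx\\
&=j(0)(|U|-|\Omega|)+(h,u_U-u)+O(t^2).
\end{aligned}\tag{17}
$$

By Lemma 3.3 and $r\ge2$,
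$$
|U|=\int_V\det\nabla\Psi=|\Omega|+\int_\Omega\operatorname{div}w+O(t^2)=|\Omega|+\int_\Omega\operatorname{div}\chi+O(t^2).\tag{18}
$$

Polarization gives $4(h,u_U)=E(U,f+h)-E(U,f-h)$, and likewise on $\Omega$. The solutions on $\Omega$ for the right-hand sides $f\pm h$ are $u\mp y$. By Lemma 3.5, $(h,u_U-u)$ differs by at most $Ct^2+R_{f+h}(t)+R_{f-h}(t)$ from
$$
\tfrac14\big(E'(f+h)-E'(f-h)\big)[\chi]=(K,\nabla\chi)+(f\nabla y,\chi)-(h\nabla u,\chi).\tag{19}
$$
Since $j(u)-j(0)\in W_0^{1,1}(\Omega)$, we have $-(h\nabla u,\chi)=(j(u)-j(0),\operatorname{div}\chi)$ for smooth $\chi$. By continuity this holds on $W^{1,d}(\Omega;\mathbb R^d)$.

Inserting (18) and (19) in (17), we obtain (8) with $R(t)=Ct^2+R_{f+h}(t)+R_{f-h}(t)$. This function involves only the values of $f\pm h$ in $D$, so it is independent of $\chi$. Since $h\in H^1(D)$, both assertions about $R$ follow from Lemma 3.5. ∎

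Two more facts are needed for Theorem 3.1. The first is an issue only at the critical exponent.

**Lemma 3.6.** *For $1\le p\le d/(d-1)$, the field $\theta$ belongs to $\mathcal A$.*

*Proof.* We may assume $p^*=d$ and $\eta_p>0$. If $\varphi\in C_c^\infty(\Omega;\mathbb R^d)$, then $\Omega_{t\varphi}=\Omega$ for small $t$, so $J'(\Omega)[\varphi]=0$ by (8). This extends to $\varphi\in W_0^{1,d}(\Omega;\mathbb R^d)$.

Such a field lies in $\Theta^d$ once its mean value $\bar\varphi$ is subtracted. Let $m\in\mathbb R^d$ be the mean value of $f\nabla y$ over $\Omega$, and put $T_0=-\operatorname{diag}(m_1x_1,\dots,m_dx_d)$. By (5),
$$
\eta_p\big(|\varepsilon(\theta)|^{d-2}\varepsilon(\theta),\varepsilon(\varphi)\big)=-J'(\Omega)[\varphi-\bar\varphi]=(m,\varphi)=(T_0,\varepsilon(\varphi)).
$$

Let $B_s\subset B_{2s}\subset\Omega$ be concentric balls. Test with $\varphi=\xi^d(\theta-\chi_0)$, where $\xi$ is a standard cutoff function between the two balls and $\chi_0$ is a rigid body mode. Since $T_0$ is bounded, Young's inequality gives
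$$
\int_{B_s}|\varepsilon(\theta)|^d\le C\int_{B_{2s}}\big(1+s^{-d}|\theta-\chi_0|^d\big).
$$
Choose $\chi_0$ according to the Korn and Sobolev–Poincaré inequalities on $B_{2s}$ with exponent $3d/4$. Then $H=1+|\varepsilon(\theta)|$ satisfies
$$
\Big(\frac1{|B_s|}\int_{B_s}H^d\Big)^{1/d}\le C\Big(\frac1{|B_{2s}|}\int_{B_{2s}}H^{3d/4}\Big)^{4/(3d)},
$$
with $C$ independent of the ball. By Gehring's lemma [6, Chapter V, Proposition 1.1], $\varepsilon(\theta)\in L^k_{\rm loc}$ for some $k>d$. Since $\Delta\theta=2\operatorname{div}\varepsilon(\theta)-\nabla\operatorname{tr}\varepsilon(\theta)$, interior $L^k$ regularity for the Laplacian gives $\theta\in W^{1,k}_{\rm loc}$. ∎

**Lemma 3.7.** *Let $d\le p^*\le\infty$, and let $\vartheta\in\Theta^{p^*}$ satisfy $\|\varepsilon(\vartheta)\|_{p^*}\le1$. Then there are $\chi_k\in\Theta^{p^*}\cap C^\infty(\overline\Omega;\mathbb R^d)$ with $\|\varepsilon(\chi_k)\|_{p^*}<1$ and $\chi_k\to\vartheta$ in $W^{1,d}(\Omega;\mathbb R^d)$.*

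*Proof.* It suffices to find smooth fields converging to $\vartheta$ in $W^{1,d}$ with $\limsup_k\|\varepsilon(\chi_k)\|_{p^*}\le1$. One can then subtract rigid body modes tending to zero and multiply by factors tending to one.

For $p^*<\infty$ this is the density of smooth functions. For $p^*=\infty$, take a nonnegative smooth partition of unity $\xi_i$ near $\overline\Omega$, subordinate to boundary charts and one interior set. On $\overline\Omega\cap\operatorname{supp}\xi_i$, approximate $\vartheta$ by fields $\vartheta_{i,k}$ obtained by shifting the argument into $\Omega$ and mollifying. They satisfy $|\varepsilon(\vartheta_{i,k})|\le1$. They converge in $W^{1,d}$, and also uniformly, because $\vartheta\in C(\overline\Omega)$. For $\chi_k=\sum_i\xi_i\vartheta_{i,k}$, the identity $\sum_i\nabla\xi_i=0$ gives
$$
|\varepsilon(\chi_k)|\le1+\sum_i|\nabla\xi_i|\,|\vartheta_{i,k}-\vartheta|,
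$$
and the sum tends to zero uniformly. ∎

*Proof of Theorem 3.1.* Take $r=p^*$ if $p>1$, and $r=2d$ if $p=1$. In the latter case $\kappa=2$ for every $q\ge q_0$. By Korn's inequality, $\|\chi\|_{W^{1,r}(\Omega)}\le Ct$ on $\mathcal A_t$. After rescaling $t_0$ and $R$, estimate (8) therefore holds on $\mathcal A_t$, with the stated bounds on $R$. Now (a) follows from (4). Statement (b) follows from Lemma 3.6 and $J'(\Omega)[\theta]=-\eta_p$. Together they give (7).

Let $\chi_k$ approximate $\theta$ as in Lemma 3.7. For fixed $k$ and small $t$, the map $\mathrm{id}+t\chi_k$ is bi-Lipschitz, $t\chi_k\in\mathcal A_t$, and
$$
J(\Omega_{t\chi_k})=J(\Omega)+tJ'(\Omega)[\chi_k]+o(t).
$$
Since $J'(\Omega)[\chi_k]\to-\eta_p$, this and (a) prove (7) for bi-Lipschitz maps.

For (c), let $\gamma=\|\varepsilon(\chi/t-\theta)/2\|_{p^*}^{p^*}$. Since $p^*\ge2$, Clarkson's inequality and (4) give
$$
\eta_p-J'(\Omega)[\chi]/t=-J'(\Omega)[\chi/t+\theta]\le2\eta_p(1-\gamma)^{1/p^*}\le2\eta_p(1-\gamma/p^*).
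$$
Consequently, by (8),
$$
2t\eta_p\gamma/p^*\le J'(\Omega)[\chi-t\theta]\le J(\Omega_\chi)-J(\Omega_{t\theta})+2R(t),
$$
which is (c). ∎

**Remark 3.8.** If $\eta_p>0$, then (b) shows that every sufficiently short step along $\theta$ satisfies the Armijo condition $J(\Omega_{t\theta})\le J(\Omega)-t\eta_p/2$. If also $p>1$, then (c) shows that $\theta$ is the only asymptotically optimal direction: whenever $\chi_t\in\mathcal A_t$ attains the infimum up to $o(t)$, we have $\chi_t/t\to\theta$ in $W^{1,p^*}$. The value $p=1.1$ used in the computations of [8] has $p^*=11\ge2d$ for $d=2,3$. For $f\in H^1(D)$, the remainder is then quadratic at every Lipschitz shape.

**Remark 3.9.** We do not claim that $\mathrm{id}+t\theta$ is injective. Within the bi-Lipschitz class, the lower bound (a) holds with the stated rates, but the matching upper bound is proved only up to $o(t)$. The constants depend on $\Omega$, so the theorem describes one step and does not by itself give convergence of an iteration.

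## 4. Sharpness of the exponents

**Example 1 (Failure for $p>d/(d-1)$).** Let $\Omega$ be the unit ball, $f=1$ and $j(u)=-u$. Then $J(U)=-E(U,1)$, and $y=u$ is smooth. The derivative $J'(\Omega)$ is bounded on every $\Theta^s$, so $\eta_p$ is finite. Let $1<p^*<d$. We show that
$$
\inf\{J(\Omega_\chi):\chi\in\mathcal A_t,\ \mathrm{id}+\chi\text{ bi-Lipschitz}\}=-\infty\qquad\text{for every }t>0.\tag{20}
$$

Choose a smooth function $\psi(\omega)\in[0,1]$ on the unit sphere that depends only on $\omega_1$, equals $1$ near $e_1$, and vanishes for $\omega_1\le1/2$. For $L\ge1$ and $x^k=(1-1/k)e_1$, put
$$
\chi_k(x)=Lk\,\psi\Big(\frac{x-x^k}{|x-x^k|}\Big)(x-x^k).
$$
The map $\mathrm{id}+\chi_k$ stretches each ray from $x^k$ by the factor $1+Lk\psi$, so it is bi-Lipschitz. Within $\Omega$, the field $\chi_k$ is supported in $\overline B_{2/k}(x^k)$, and $|\nabla\chi_k|\le CLk$. Hence
$$
\|\varepsilon(\chi_k)\|_{p^*}^{p^*}\le CL^{p^*}k^{p^*-d}\to0\qquad(k\to\infty).
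$$
By symmetry, the mean of $\nabla\chi_k$ is diagonal. Subtracting the mean of $\chi_k$ only translates the image, which does not change $J$. The resulting field lies in $\mathcal A_t$ for large $k$.

Since $B_{1/k}(x^k)\subset\Omega$, the image contains a cone of fixed opening and length $L$. It therefore contains a ball of radius $cL$. As $E(U,1)$ is increasing in $U$, we get $J(\Omega_{\chi_k})\le-cL^{d+2}$, with $c>0$ independent of $k$ and $L$. This proves (20).

For $d=3$ and $3/2<p\le2$, this example satisfies all hypotheses of [8, Theorems 3.3 and 3.6]. In that range the linear identity holds, but its nonlinear counterpart (7) fails.

**Example 2 (A reentrant corner).** Let $d=2$ and $1/2<\alpha<1$. Let $\Omega$ be the sector $\{0<|x|<1,\ 0<\phi<\pi/\alpha\}$, where $\phi$ is the polar angle. Take $f=1$ and $j(u)=u$, so that $y=-u$.

Corner regularity [7] gives $|\nabla u|\le C|x|^{\alpha-1}$. Thus $\nabla u\in L^q(\Omega)$ whenever $1-2/q<\alpha$. Comparison with the subsolution $\frac14(|x|^\alpha-|x|^2)\sin(\alpha\phi)$ gives $|\partial_nu|\ge c|x|^{\alpha-1}$ on the two edges near the origin. For Lipschitz fields $\chi$ supported near the origin, integration by parts in (2) yields
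$$
J'(\Omega)[\chi]=\int_{\partial\Omega}|\partial_nu|^2\,\chi\cdot n .
$$
The vertex contributes nothing, since the integral over an arc of radius $s$ around it is $O(s^{2\alpha-1})$.

We construct a bi-Lipschitz map $\Phi$ of the closed infinite sector onto itself. First map the sector to the upper half-plane by $\phi\mapsto\alpha\phi$. Then apply $x\mapsto x+\xi(x)e_1$, where $\xi\in C_c^\infty(B_1(0))$, $\xi(0)>0$ and $|\nabla\xi|\le1/2$. Then map back. The map $\Phi$ is the identity outside $B_1(0)$, and it carries a segment of one edge into the other edge.

The complement of the sector is convex, and $n$ points into it. Hence $(\Phi(x)-x)\cdot n(x)\ge0$ on both edges, with strict inequality on that segment. For small $s>0$, the fields $\chi_s(x)=s\Phi(x/s)-x$ therefore satisfy
$$
\Omega_{\chi_s}=\Omega,\qquad\|\chi_s\|_{W^{1,r}(\Omega)}\le Cs^{2/r},\qquad J'(\Omega)[\chi_s]\ge cs^{2\alpha}.\tag{21}
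$$

This has two consequences. First, any $R$ in (8) must satisfy $R(t)\ge ct^{\alpha r}$. Given $q\in[4,\infty)$, we may choose $\alpha$ arbitrarily close to $1-2/q$ from above. The exponent $2$ cannot be exceeded either, as dilations with $j\equiv1$ show. So for $d=2$, the exponent $\kappa$ of Theorem 3.2 is the best possible for every $r$ and $q$.

Second, for every $p\in(1,2]$ the multiplier $\theta$ is not Lipschitz. Indeed, $J'(\Omega)$ vanishes on rigid body modes because $f$ is constant. Hence $J'(\Omega)[\chi_s]=(K-S,\varepsilon(\chi_s))$, and in particular $\eta_p>0$. If $\varepsilon(\theta)$ were bounded, then $K-S$ would be bounded by (5). This would give $J'(\Omega)[\chi_s]\le Cs^2$, contradicting (21). Theorem 3.1(b) thus applies to steps that the $W^{1,\infty}$ calculus does not cover.

## 5. Extension to problems with prescribed volume

For a volume constraint, [8, Theorem 7.1] identifies the dual norm of $J'(\Omega)$ on the tangent space of the constraint with
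$$
\eta_p^{\rm vol}=\inf_{T\in\Sigma^p,\ \beta\in\mathbb R}\|T+\beta I-K\|_p .
$$
This number is also the rate of descent when the constraint is imposed exactly.

**Theorem 5.1.** *Assume (A) and let $1\le p\le d/(d-1)$. Then*
$$
\inf\{J(\Omega_\chi):\chi\in\mathcal A_t,\ |\Omega_\chi|=|\Omega|\}=J(\Omega)-t\,\eta_p^{\rm vol}+o(t).
$$
*The same holds if only bi-Lipschitz maps $\mathrm{id}+\chi$ are admitted.*

*Proof.* Replace $j$ by $j-\beta$. This leaves $K$ unchanged and turns $\Sigma^p$ into $\Sigma^p+\beta I$. It does not change $J(\Omega_\chi)-J(\Omega)$ if $|\Omega_\chi|=|\Omega|$. For each fixed $\beta$, Theorem 3.1(a) therefore bounds the infimum from below by
$$
J(\Omega)-t\inf_{T\in\Sigma^p}\|T+\beta I-K\|_p-o(t).
$$
Since $\beta$ is arbitrary, the lower bound follows.

For the upper bound, repeat the proof of Lemma 2.1 with $Z+\mathbb RI$ in place of $Z$. This gives $\vartheta\in\Theta^{p^*}$ with
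$$
\|\varepsilon(\vartheta)\|_{p^*}\le1,\qquad\int_\Omega\operatorname{div}\vartheta=0,\qquad J'(\Omega)[\vartheta]=-\eta_p^{\rm vol}.
$$
Approximate $\vartheta$ by $\chi_k$ as in Lemma 3.7. Let $\iota(x)=x-\bar x$, where $\bar x$ is the barycenter of $\Omega$, so that $\iota\in\Theta^\infty$. Subtracting multiples of $\iota$ that tend to zero, and rescaling by factors that tend to one, we may also assume $\int_\Omega\operatorname{div}\chi_k=0$.

Fix $k$. For small $t$ and $\tau$, the map $\mathrm{id}+t\chi_k+\tau\iota$ is bi-Lipschitz. The volume of its image is a polynomial in $(t,\tau)$ of the form $|\Omega|+\tau d|\Omega|+O(t^2+\tau^2)$. By the implicit function theorem, it equals $|\Omega|$ for some $\tau=\tau(t)=O(t^2)$.

Since $\|\varepsilon(\chi_k)\|_{p^*}<1$, the field $t\chi_k+\tau(t)\iota$ lies in $\mathcal A_t$ for small $t$. By Theorem 3.2, the corresponding value of $J$ is $J(\Omega)+tJ'(\Omega)[\chi_k]+o(t)$. Letting first $t\to0$ and then $k\to\infty$ in the difference quotient gives the upper bound. ∎
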